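\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\fl}[1]{\lfloor #1\rfloor}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tril}{tril}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Law}{Law}

\title{A Short Proof of the Mean-Field Limit in\\ High-Dimensional Multi-Component ICA}
\author{Claude}
\date{Autonomous unpublished manuscript}

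\begin{document}
\maketitle

\begin{abstract}
Online Independent Component Analysis (ICA) learns several directions at once by alternating gradient steps with orthogonalization. Gen\c{c}, Demir and Do\u{g}an described its high-dimensional limit by a nonlinear PDE for the joint empirical measure of the estimates and the true components. We give a short, self-contained proof of their limit theorem. A decomposition of the samples turns the algorithm into an integral equation with additive noise, the derivative of the Cholesky factorization accounts for orthogonalization, and Gr\"onwall's inequality gives convergence. The argument covers any number of components and all nonlinearities and regularizers of the original theorem. It yields convergence in quadratic Wasserstein distance, uniformly on bounded time intervals. It also corrects one coefficient: the Gaussian parts of the projections have covariance $I-QQ^\top$, where $Q$ is the overlap matrix, whereas the original statement keeps only the diagonal. An explicit example shows that this correction is necessary.
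\end{abstract}

\section{Introduction}

ICA looks for directions along which whitened data are not Gaussian. Its online form updates $p$ estimates in $\R^n$ after every sample and then restores their orthogonality. For large $n$, the state of the algorithm is summarized by the empirical distribution of the coordinates of the estimates and of the true components. The main theorem of Gen\c{c}, Demir and Do\u{g}an \cite[Theorem 4.1]{GDD} says that this distribution has a deterministic limit solving a nonlinear Fokker--Planck equation. Their analysis of learnability and competition starts from that equation.

The only proof we know is the one in \cite{GDD}, which has two long parts. The first expands Gram--Schmidt coordinate by coordinate for $p=2$ and extends the resulting formulas to general $p$. The second goes through ten hypotheses of a vector version of the meta-theorem of Wang, Mattingly and Lu \cite{WML}, which supplies the actual passage to the limit. One of these hypotheses is uniqueness for the nonlinear PDE, whose verification is omitted. This suggests a question: \emph{can the algorithm be compared with its limit directly?}

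It can, because the noise is asymptotically additive. The nonlinearity sees only $2p$ directions of each sample, and the remaining directions are independent Gaussian noise. If the amplitude of this noise is evaluated along the limiting trajectory, every coordinate is driven by a random walk with independent increments. These walks converge by Donsker's theorem, and a Lipschitz estimate transfers their convergence to the iterates. We need no compactness argument for measure-valued processes, no uniqueness theorem for PDEs, and no moment bounds on the iterates beyond their normalization.

The original statement needs one amendment. Orthogonal estimates generally stop being orthogonal once their signal parts are removed, so their projections of the Gaussian background are correlated. The formula in \cite{GDD} treats them as independent, and read literally it is false for $p=2$. We prove the theorem with the correlation restored.

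The contributions of this paper are the following.
\begin{enumerate}[nosep,leftmargin=*]
\item We derive the \emph{drift and diffusion} for all $p$, with the regularizer included, in one matrix computation.
\item We give a \emph{direct proof of convergence}, under weaker assumptions on the initialization and in a stronger topology. It consists of four short lemmas and a Gr\"onwall argument, and relies only on textbook results.
\item We \emph{correct the off-diagonal entries} of the matrix $C_t$ in \cite{GDD}, and compute the discrepancy for the cubic nonlinearity.
\end{enumerate}

\paragraph{Notation.}
We write $|\cdot|$ for the Euclidean and Frobenius norms, $\|Z\|_m=(\E|Z|^m)^{1/m}$, and $\langle\varphi,\nu\rangle=\int\varphi\dd\nu$. The quadratic Wasserstein distance $\cW(\nu,\nu')$ is the infimum of $\|Z-Z'\|_2$ over couplings of $Z\sim\nu$ and $Z'\sim\nu'$. Scalar functions act entrywise, and matrix square roots are positive semidefinite. For a square matrix $J$, set $\cT(J)=\tril(J+J^\top)-\diag(J)$, where $\tril$ and $\diag$ keep the lower-triangular and diagonal parts. Equivalently, $\cT(J)$ is the unique lower-triangular matrix with
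\begin{equation}\label{eq:T}
\cT(J)+\cT(J)^\top=J+J^\top .
\end{equation}
Applied to a vector, $\diag$ gives the diagonal matrix with those entries.

\section{Related work}

\paragraph{Online ICA and high-dimensional SGD.}
Basalyga and Rattray \cite{BR} studied a Hebbian ICA rule through its order parameters. Wang and Lu \cite{WL} obtained the PDE for one component by a formal derivation. The multi-component model and the form of its limit are due to \cite{GDD}. General limit theorems for stochastic gradient descent (SGD) treat finitely many summary statistics \cite{BGJ} or empirical measures of exchangeable Markov chains \cite{WML}. With a nonlinear regularizer the overlaps no longer satisfy a closed equation, so we work with the whole measure. We use none of these results in the proof.

\paragraph{Pathwise mean-field methods.}
Our tools have well-known sources. The idea of deducing a mean-field limit from convergence of the empirical measure of the driving paths goes back to Tanaka \cite{Tanaka} and was developed by Coghi, Deuschel, Friz and Maurelli \cite{CDFM}. Step~2 of Appendix~\ref{app:conv} is their argument. The fixed-point construction and the two-particle criterion for convergence are classical \cite{Sznitman}, and treating a function of a law as a function on $L^2$ is Lions's lifting \cite{CD}. Splitting a Gaussian along directions chosen by the algorithm is familiar from Bolthausen's conditioning technique \cite{Bolthausen} and from \cite{Lu}. Inequality~\eqref{eq:sqrt} is a weak form of one by Araki and Yamagami \cite{AY}, and we include its proof. What we add is the reduction of orthogonalized ICA, whose noise depends on the state, to the additive setting, together with a Lipschitz estimate that survives degenerate covariances and needs only one derivative of the nonlinearity.

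\section{Problem setting}

\subsection{Data model}
We use the model of \cite{GDD}. The number $p$ is fixed and $n\to\infty$. The components are the columns of a deterministic matrix $U\in\R^{n\times p}$ with $U^\top U=nI$. The samples are i.i.d., of the form
\begin{equation}\label{eq:data}
y_k=\tfrac1{\sqrt n}Uc_k+a_k,\qquad a_k\sim\mathcal N\big(0,I-\tfrac1nUU^\top\big).
\end{equation}
Here $c_k$ is independent of $a_k$ and is a copy of a fixed random vector $c\in\R^p$, whose entries are independent, centered and of unit variance.

\subsection{Online ICA via projected SGD}
The estimates are the rows of $X_k\in\R^{p\times n}$. The initialization is independent of the samples and satisfies $X_0X_0^\top=nI$ (see also Remark~\ref{rem:init}). Given a learning rate $\tau>0$ and functions $f,\phi:\R\to\R$, one iteration is
\begin{equation}\label{eq:alg}
\tilde X_k=X_k+\tfrac{\tau}{\sqrt n}f\big(\tfrac1{\sqrt n}X_ky_k\big)y_k^\top-\tfrac\tau n\phi(X_k),
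\qquad \tilde X_k=L_kX_{k+1}.
\end{equation}
The second equation is Gram--Schmidt in matrix form: $L_k$ is lower triangular with nonnegative diagonal, and $X_{k+1}X_{k+1}^\top=nI$. If $\tilde X_k$ is rank deficient, any measurable choice of such a factorization is allowed.

\section{Main results}

Let $x_k^\alpha,u^\alpha\in\R^p$ be the $\alpha$-th columns of $X_k$ and $U^\top$, and put
\[
\mu_k^n=\frac1n\sum_{\alpha=1}^n\delta_{(x_k^\alpha,u^\alpha)} .
\]
Every $\mu^n_k$ belongs to the set $\cS$ of probability measures $\nu$ on $\R^p\times\R^p$ with $\langle xx^\top,\nu\rangle=\langle uu^\top,\nu\rangle=I$.

\begin{theorem}\label{thm:main}
Let $f$ be differentiable, with $f$ and $f'$ of polynomial growth, let $\phi$ be Lipschitz, and let $c$ have finite moments of all orders. Assume that $\mu_0^n$ converges weakly, in probability, to a deterministic $\mu_0\in\cS$. Then there is a deterministic $\cW$-continuous curve $(\mu_t)_{t\ge0}$ in $\cS$ such that, for every $T<\infty$,
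\begin{equation}\label{eq:conv}
\lim_{n\to\infty}\E\sup_{t\le T}\cW\big(\mu^n_{\fl{nt}},\mu_t\big)^2=0 .
\end{equation}
To describe it, let $Q_t=\langle xu^\top,\mu_t\rangle$ and $R_t=\langle x\phi(x)^\top,\mu_t\rangle$. With $e\sim\mathcal N(0,I_p)$ independent of $c$, set
\begin{gather}
\upsilon_t=Q_tc+(I-Q_tQ_t^\top)^{1/2}e,\label{eq:ups}\\
\Psi_t=\E\big[cf(\upsilon_t)^\top-Q_t^\top\diag(f'(\upsilon_t))\big],\qquad
M_t=Q_t\Psi_t,\qquad C_t=\E\big[f(\upsilon_t)f(\upsilon_t)^\top\big],\notag\\
\omega_t=-\tfrac{\tau^2}2\cT(C_t)x-\tau\cT(M_t)x+\tau\cT(R_t)x+\tau\Psi_t^\top u-\tau\phi(x),
\qquad \Lambda_t=\tau^2C_t.\label{eq:omega}
\end{gather}
Then
\begin{equation}\label{eq:pde}
\langle\varphi,\mu_t\rangle=\langle\varphi,\mu_0\rangle
+\int_0^t\big\langle\nabla_x\varphi^\top\omega_s,\mu_s\big\rangle\dd s
+\frac12\int_0^t\big\langle\Tr(\Lambda_s\nabla_x^2\varphi),\mu_s\big\rangle\dd s
\end{equation}
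for every bounded $\varphi\in C^2(\R^{2p})$ for which the integrals on the right converge absolutely.
\end{theorem}

\begin{proof}
Appendix~\ref{app:drift} expands one iteration. Appendix~\ref{app:proof} constructs a diffusion whose laws $\mu_t$ satisfy \eqref{eq:pde}, and proves \eqref{eq:conv} by comparing the algorithm with that diffusion.
\end{proof}

The moment assumptions of \cite{GDD} imply $\mu_0\in\cS$, since a uniform bound on $\E\langle|x|^4+|u|^4,\mu_0^n\rangle$ lets second moments pass to the limit. The conclusion \eqref{eq:conv} implies weak convergence of the measure-valued process in the Skorokhod topology. The integrability condition on $\varphi$ only asks that the terms of \eqref{eq:pde} be defined, and it holds whenever the first two derivatives are bounded. Thus Theorem~\ref{thm:main} contains \cite[Theorem 4.1]{GDD}, with the one change in \eqref{eq:ups} that we discuss below. The two corollaries drawn there also follow.

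\begin{corollary}\label{cor}
If the measures $\mu_t$ have densities $P_t$, then $\partial_tP_t=-\nabla_x\cdot(\omega_tP_t)+\frac12\Tr(\Lambda_t\nabla_x^2P_t)$ in the sense of distributions. If $\phi=0$, then, with or without densities,
\begin{equation}\label{eq:ode}
\frac{\mathrm dQ_t}{\mathrm dt}=-\frac{\tau^2}2\cT(C_t)Q_t-\tau\cT(M_t)Q_t+\tau\Psi_t^\top .
\end{equation}
\end{corollary}

In place of \eqref{eq:ups}, the statement in \cite{GDD} has
\[
\hat\upsilon_t=Q_tc+\big(\diag(I-Q_tQ_t^\top)\big)^{1/2}e .
\]
Each single entry of $\hat\upsilon_t$ has the correct joint law with $c$. Hence $\Psi_t$ and $M_t$ are unchanged, and $\hat C_t=\E[f(\hat\upsilon_t)f(\hat\upsilon_t)^\top]$ has the same diagonal as $C_t$. The two versions agree whenever $Q_tQ_t^\top$ is diagonal, in particular for $p=1$. In general they differ.

\begin{example}\label{ex:cubic}
Let $p=2$, $f(x)=\pm x^3$ and $\phi=0$. Omitting the time index, put $r=(QQ^\top)_{12}$ and $\kappa_j=\E c_j^4-3$. Then
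\begin{equation}\label{eq:gap}
C_{12}-\hat C_{12}=-r\Big(9+6r^2+9\sum_{j=1}^2\kappa_jQ_{1j}^2Q_{2j}^2\Big).
\end{equation}
If every entry of $Q_0$ equals $0.3$, as in \cite[Figure 2(b)]{GDD}, the limit of the algorithm does not satisfy \eqref{eq:pde} with $\hat C_t$ in place of $C_t$. Both claims are proved in Appendix~\ref{app:cubic}.
\end{example}

\begin{remark}
The correction enters \eqref{eq:ode} with a factor $\tau^2$, so it is small at small learning rates. It does not affect the learnability and competition boundaries of \cite{GDD}, whose derivations involve only diagonal entries of $C_t$.
\end{remark}

\begin{remark}\label{rem:init}
The theorem also holds if the rows of $X_0$ merely have norm $\sqrt n$. Indeed, $\mu_0\in\cS$ then forces $X_0X_0^\top/n\to I$ in probability. Since $|\tilde X_0-X_0|$ is bounded in probability, $L_0\to I$ and $|X_1-X_0|/\sqrt n\to0$ in probability, and we may start from $X_1$. Without asymptotic orthogonality, the first iteration would be a macroscopic jump.
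\end{remark}

\section{Conclusion}

The mean-field limit of multi-component online ICA follows from a first-order expansion of the Cholesky factor and the stability of an integral equation with additive noise. Treating the $p$ projections of a sample jointly shortens the computation and reveals their correlation, which changes the off-diagonal entries of $C_t$. As in the original theorem, $\phi$ must be Lipschitz. The discontinuous choice $\phi\propto\operatorname{sgn}$, used in some simulations of \cite{GDD}, is not covered.

\appendix

\section*{Conventions and standard facts used in the Appendix}

We take $n\ge2p$ and $T$ an integer. The letter $K$ denotes constants depending only on $p,\tau,f,\phi,T$ and the law of $c$. Besides It\^o's formula and the inequalities of Doob and Gr\"onwall, we use two textbook facts.
\begin{enumerate}[label=(F\arabic*),leftmargin=*]
\item\label{F1} \emph{Donsker's theorem} (a special case of \cite[Theorem 7.1.4]{EK}). For each $n$, let $\xi_{n,k}$, $0\le k<nT$, be independent centered vectors in $\R^d$ with covariance $\Gamma(k/n)$, where $\Gamma$ is continuous, and suppose $\sup_{n,k}\E|\xi_{n,k}|^4<\infty$. Then the polygonal path taking the value $n^{-1/2}\sum_{j<k}\xi_{n,j}$ at time $k/n$ converges in law in $C([0,T],\R^d)$ to $\int_0^\cdot\Gamma(s)^{1/2}\dd W_s$, where $W$ is a standard Brownian motion.
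\item\label{F2} \emph{Wasserstein convergence} \cite[Theorems 4.1 and 6.9]{Villani}. For laws with finite second moment on a separable Banach space, the infimum defining $\cW$ is attained. Convergence in $\cW$ is equivalent to weak convergence together with convergence of the second moment of the norm.
\end{enumerate}

\section{Derivation of drift and diffusion}\label{app:drift}

\subsection{The coefficients as functions of a law}

Let $(x,u)$ be square integrable with law $\nu$ and $\E uu^\top=I$. Define
\begin{gather*}
Q=\E xu^\top,\qquad R=\E x\phi(x)^\top,\qquad w=x-Qu,\qquad \Sigma=(\E ww^\top)^{1/2},\qquad \upsilon=Qc+\Sigma e,\\
A=\E f(\upsilon)c^\top,\qquad D=\diag(\E f'(\upsilon)),\qquad C=\E f(\upsilon)f(\upsilon)^\top,\qquad
H=\tau\E\upsilon f(\upsilon)^\top-\tau R+\tfrac{\tau^2}2C,
\end{gather*}
adding a subscript $\nu$ when needed, and let
\begin{equation}\label{eq:drift}
\omega_\nu(x,u)=\tau\big(Au+D(x-Qu)-\phi(x)\big)-\cT(H)x .
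\end{equation}
Gaussian integration by parts in $e$ gives
\begin{equation}\label{eq:stein}
\E f(\upsilon)e^\top=D\Sigma,\qquad\text{and hence}\qquad \E\upsilon f(\upsilon)^\top=QA^\top+\Sigma^2D .
\end{equation}
For $\nu\in\cS$ these are the coefficients of Theorem~\ref{thm:main}. Indeed, $\Sigma^2=I-QQ^\top$ and $\Psi=A^\top-Q^\top D$, so that
\[
Au+D(x-Qu)=\Psi^\top u+Dx,\qquad \E\upsilon f(\upsilon)^\top=M+D .
\]
Since $\cT(D)=D$, the two terms $\tau Dx$ in \eqref{eq:drift} cancel, leaving \eqref{eq:omega}.

\subsection{Decomposition of the samples}

We generate the samples as the algorithm runs. Let $c_k\sim c$, $e_k\sim\mathcal N(0,I_p)$ and $z_k\sim\mathcal N(0,I_n)$, $k\ge0$, be independent of each other and of $X_0$. Write $\E_k$ for expectation given $X_0$ and $(c_j,e_j,z_j)_{j<k}$, and put
\[
g_k(\nu)=\tau f(Q_\nu c_k+\Sigma_\nu e_k).
\]
In the rest of Appendix~\ref{app:drift}, coefficients without a subscript are evaluated at $\mu_k^n$.

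The matrix $(X_k-QU^\top)/\sqrt n$ has rows orthogonal to the columns of $U$, and their Gram matrix is $\Sigma^2$. Since $n-p\ge p$, its polar decomposition provides $V\in\R^{p\times n}$, chosen measurably in $X_k$, with
\[
X_k=QU^\top+\sqrt n\,\Sigma V,\qquad VV^\top=I,\qquad VU=0 .
\]
Let $\Pi=\frac1nUU^\top+V^\top V$, an orthogonal projection of rank $2p$, and set
\begin{equation}\label{eq:sample}
y_k=\tfrac1{\sqrt n}Uc_k+V^\top e_k+(I-\Pi)z_k .
\end{equation}
Given the past and $c_k$, the sum of the last two terms is $\mathcal N(0,I-\frac1nUU^\top)$. So these samples are i.i.d.\ with law \eqref{eq:data} and independent of $X_0$, and we may run the algorithm on them. As $X_k\Pi=X_k$, we have the exact identity
\begin{equation}\label{eq:proj}
v:=\tfrac1{\sqrt n}X_ky_k=Qc_k+\Sigma e_k,\qquad\text{so that}\qquad \tau f(v)=g_k(\mu_k^n).
\end{equation}

\subsection{Dynamics of one iteration}

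We write $Z=O(\varepsilon)$ if $(\E_k|Z|^m)^{1/m}\le K_m\varepsilon$ for every $m\ge1$, with deterministic constants $K_m$ independent of $k$ and $n$. Such bounds multiply, by H\"older's inequality. Let $\Omega_k\in\R^{p\times n}$ have columns $\omega_{\mu_k^n}(x_k^\alpha,u^\alpha)$.

\begin{lemma}\label{lem:step}
For all $k$,
\[
X_{k+1}-X_k=\tfrac1{\sqrt n}\,g_k(\mu_k^n)z_k^\top+O(n^{-1/2}),
\qquad
\E_k[X_{k+1}-X_k]=\tfrac1n\Omega_k+O(n^{-1}).
\]
\end{lemma}

\begin{proof}
Let $\Delta=\tilde X_k-X_k$. We have $y_k=z_k+O(1)$ by \eqref{eq:sample}, both $v$ and $f(v)$ are $O(1)$ by \eqref{eq:proj}, and $|\phi(X_k)|\le K\sqrt n$. Therefore
\begin{equation}\label{eq:Delta}
\Delta=\tfrac\tau{\sqrt n}f(v)z_k^\top+O(n^{-1/2})=O(1).
\end{equation}
By \eqref{eq:stein}, \eqref{eq:sample} and the independence of $z_k$, we have $\E_kf(v)y_k^\top=AU^\top/\sqrt n+D\Sigma V$. Thus
\begin{equation}\label{eq:EDelta}
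n\,\E_k\Delta=\tau\big(AU^\top+D(X_k-QU^\top)-\phi(X_k)\big).
\end{equation}

Next, $L=L_k$ satisfies $LL^\top=\frac1n\tilde X_k\tilde X_k^\top=I+J+J^\top$, where
\begin{equation}\label{eq:J}
nJ:=X_k\Delta^\top+\tfrac12\Delta\Delta^\top=\tau vf(v)^\top-\tau R+\tfrac{\tau^2}2f(v)f(v)^\top+O(n^{-1/2}).
\end{equation}
Here we used \eqref{eq:Delta} and $|z_k|^2/n=1+O(n^{-1/2})$. In particular $J=O(n^{-1})$ and $n\E_kJ=H+O(n^{-1/2})$.

The Cholesky factor is a smooth function of a positive definite matrix. Differentiating $LL^\top=I+J+J^\top$ at $J=0$ and using \eqref{eq:T} shows that the derivative of $J\mapsto L$ there is $\cT$. Hence
\begin{equation}\label{eq:chol}
|L-I|\le K|J|,\qquad |L-I-\cT(J)|\le K|J|^2
\end{equation}
for $J$ near $0$. These bounds also hold for $|J|$ bounded away from $0$, because $|L|^2=p+2\Tr J$.

Finally, $X_{k+1}-X_k=\Delta-(L-I)X_{k+1}$ and $|X_{k+1}|=\sqrt{pn}$. With \eqref{eq:Delta} and \eqref{eq:chol} this gives the first claim, and in particular $X_{k+1}-X_k=O(1)$. Using \eqref{eq:chol} again,
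\begin{align*}
X_{k+1}-X_k&=\Delta-\cT(J)X_k-\big(L-I-\cT(J)\big)X_k-(L-I)(X_{k+1}-X_k)\\
&=\Delta-\cT(J)X_k+O(n^{-1}).
\end{align*}
Applying $\E_k$ and inserting \eqref{eq:EDelta} and \eqref{eq:J} gives the second claim.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:proof}

\subsection{Lipschitz continuity of the coefficients}

Call a random pair $(x,u)$ \emph{admissible} if $\E uu^\top=I$ and $\|x\|_2\le\sqrt p+1$.

\begin{lemma}\label{lem:lip}
For an admissible pair with law $\nu$, the matrices $Q,R,\Sigma,A,D,C,H$ and the norm $\|\omega_\nu(x,u)\|_2$ are bounded by $K$. If $(x',u')$ is a second admissible pair on the same probability space, with law $\nu'$, then
\[
\|\omega_\nu(x,u)-\omega_{\nu'}(x',u')\|_2+\|f(\upsilon_\nu)-f(\upsilon_{\nu'})\|_2+\big|C_\nu^{1/2}-C_{\nu'}^{1/2}\big|
\le K\|(x,u)-(x',u')\|_2,
\]
where $\upsilon_\nu$ and $\upsilon_{\nu'}$ are built from the same $(c,e)$.
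\end{lemma}

\begin{proof}
We first show that, for square-integrable $\xi,\xi'\in\R^p$, the matrices $S=(\E\xi\xi^\top)^{1/2}$ and $S'=(\E\xi'\xi'^\top)^{1/2}$ satisfy
\begin{equation}\label{eq:sqrt}
|S-S'|\le p\,\|\xi-\xi'\|_2 .
\end{equation}
Let $a$ and $b$ be unit eigenvectors of $S$ and $S'$, with eigenvalues $\lambda=\|a^\top\xi\|_2$ and $\lambda'=\|b^\top\xi'\|_2$. Then
\[
(\lambda+\lambda')\,a^\top(S-S')b=a^\top(S^2-S'^2)b=\E\big[a^\top\xi\,(\xi-\xi')^\top b\big]+\E\big[a^\top(\xi-\xi')\,\xi'^\top b\big].
\]
By Cauchy--Schwarz, $|a^\top(S-S')b|\le\|\xi-\xi'\|_2$; if $\lambda=\lambda'=0$ this is trivial. Summing the squares over two orthonormal eigenbases proves \eqref{eq:sqrt}.

The boundedness claims follow from the growth assumptions. Put $\delta=\|(x,u)-(x',u')\|_2$, and mark the coefficients of $\nu'$ with a prime. By Cauchy--Schwarz, $|Q-Q'|$, $|R-R'|$ and $\|w-w'\|_2$ are at most $K\delta$. By \eqref{eq:sqrt}, so is $|\Sigma-\Sigma'|$, and therefore so is $\|\upsilon-\upsilon'\|_4$. The mean value theorem and H\"older's inequality now give $\|f(\upsilon)-f(\upsilon')\|_2\le K\delta$. Consequently $A$, $H$, $C^{1/2}$ (by \eqref{eq:sqrt}) and $D\Sigma$ (by \eqref{eq:stein}) all change by at most $K\delta$.

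This controls every term of \eqref{eq:drift} except $Dw$. For that term, write $Dw-D'w'=D'(w-w')+(D-D')w$ and observe that
\[
\|(D-D')w\|_2=|(D-D')\Sigma|\le|D\Sigma-D'\Sigma'|+|D'|\,|\Sigma'-\Sigma|\le K\delta.\qedhere
\]
\end{proof}

\subsection{The limiting process}

Let $(x_0,u)\sim\mu_0$, and let $W$ be an independent standard Brownian motion in $\R^p$.

\begin{lemma}\label{lem:limit}
There is a continuous adapted process $(x_t)_{t\ge0}$ with
\begin{equation}\label{eq:sde}
x_t=x_0+\int_0^t\omega_{\mu_s}(x_s,u)\dd s+N_t,\qquad N_t=\tau\int_0^tC_{\mu_s}^{1/2}\dd W_s,\qquad \mu_t=\Law(x_t,u).
\end{equation}
The curve $(\mu_t)$ is $\cW$-continuous, lies in $\cS$, and satisfies \eqref{eq:pde}.
\end{lemma}

\begin{proof}
Consider the adapted processes in $C([0,t_0],L^2)$ with $\sup_t\|x_t\|_2\le\sqrt p+1$. By Lemma~\ref{lem:lip} and It\^o's isometry, the right side of \eqref{eq:sde} maps this complete metric space into itself and is a contraction, provided $K(t_0+\sqrt{t_0})<1$. Its fixed point solves \eqref{eq:sde} on $[0,t_0]$, and the equation provides a version with continuous paths.

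Let $G_t=\E x_tx_t^\top$. For any admissible pair, $\E uw^\top=0$ and so $\E xw^\top=\Sigma^2$. By \eqref{eq:drift} and \eqref{eq:stein}, with coefficients evaluated at $\mu_t$,
\[
\E\,x_t\,\omega_{\mu_t}(x_t,u)^\top=\tau(QA^\top+\Sigma^2D-R)-G_t\cT(H)^\top=H-\tfrac{\tau^2}2C-G_t\cT(H)^\top .
\]
It\^o's formula and \eqref{eq:T} then give
\[
\dot G_t=H+H^\top-\cT(H)G_t-G_t\cT(H)^\top=\cT(H)(I-G_t)+(I-G_t)\cT(H)^\top .
\]
This is a linear equation for $I-G_t$ with bounded coefficients and zero initial value. Hence $G_t=I$, that is, $\mu_t\in\cS$. We can therefore repeat the construction on consecutive intervals of the same length $t_0$. Continuity of $x_t$ in $L^2$ gives continuity of $\mu_t$ in $\cW$.

For $\varphi$ as in the theorem, It\^o's formula shows that
\[
\varphi(x_t,u)-\varphi(x_0,u)-\int_0^t\Big(\nabla_x\varphi^\top\omega_s+\tfrac12\Tr(\Lambda_s\nabla_x^2\varphi)\Big)(x_s,u)\dd s
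\]
is a local martingale. On the time interval in question its supremum is integrable, by the assumptions on $\varphi$. It therefore has mean zero, which is \eqref{eq:pde}.
\end{proof}

\subsection{Convergence of the driving noise}

From now on, $\mu_{k/n}$ without a superscript denotes the deterministic law of Lemma~\ref{lem:limit} at time $k/n$. Let $N^n$ be the polygonal path in $\R^{p\times n}$ with
\[
N^n_{k/n}=\frac1{\sqrt n}\sum_{j<k}g_j(\mu_{j/n})\,z_j^\top,
\]
and let $N^{n,\alpha}$ be its columns. The summands are independent of each other and of $X_0$. We equip $\R^{2p}\times C([0,T],\R^p)$ with the norm $(|x|^2+|u|^2+\sup_t|N_t|^2)^{1/2}$, and define on this space
\[
\pi^n=\frac1n\sum_{\alpha=1}^n\delta_{(x_0^\alpha,u^\alpha,N^{n,\alpha})},\qquad \pi=\Law(x_0,u,N)=\mu_0\otimes\Law(N).
\]

\begin{lemma}\label{lem:noise}
$\E\,\cW(\pi^n,\pi)^2\to0$.
\end{lemma}

\begin{proof}
The $k$-th increment of $\sqrt n\,(N^{n,1},N^{n,2})$ is centered and has bounded fourth moment. Its covariance is block diagonal, with both blocks equal to $\Lambda_{k/n}$, and $t\mapsto\Lambda_t$ is continuous by Lemma~\ref{lem:lip}. By \ref{F1}, $(N^{n,1},N^{n,2})$ converges in law to two independent copies of $N$.

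Choose indices $\alpha,\beta$ uniformly and independently of each other and of everything else. The law of $((x_0^\alpha,u^\alpha),(x_0^\beta,u^\beta))$ is $\E[\mu_0^n\otimes\mu_0^n]$, which tends to $\mu_0\otimes\mu_0$. Given $X_0$, $\alpha$ and $\beta$, the pair $(N^{n,\alpha},N^{n,\beta})$ is distributed as $(N^{n,1},N^{n,2})$, except on the event $\alpha=\beta$ of probability $1/n$. Hence $\E[\pi^n\otimes\pi^n]\to\pi\otimes\pi$ weakly. Expanding the square, we get $\E\langle h,\pi^n-\pi\rangle^2\to0$ for every bounded continuous $h$. Thus $\pi^n\to\pi$ weakly in probability.

Both $\pi^n$ and $\pi$ give $|x|^2+|u|^2$ the mean $2p$. Doob's inequality gives $\E\sup_t|N_t^{n,\alpha}|^4\le K$. By truncation, the second moment of $\pi^n$ therefore converges in probability to that of $\pi$. Applying \ref{F2} along almost surely convergent subsequences shows that $\cW(\pi^n,\pi)\to0$ in probability. The same fourth-moment bound gives $\E\,\cW(\pi^n,\pi)^4\le K$, and the claim follows.
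\end{proof}

\subsection{Convergence of the empirical measure}\label{app:conv}

It remains to prove \eqref{eq:conv}. Let $d_t=\sup_{s\le t}\cW(\mu^n_{\fl{ns}},\mu_s)$, which is at most $2\sqrt{2p}$. Define the residual $\rho_t\in\R^{p\times n}$ by writing the algorithm in the form \eqref{eq:sde}:
\begin{equation}\label{eq:integral}
X_{\fl{nt}}=X_0+\int_0^t\Omega_{\fl{ns}}\dd s+N^n_t+\rho_t .
\end{equation}

\paragraph{Step 1: the distance controls the residual.}
Consider the increments
\[
\eta_k=\rho_{(k+1)/n}-\rho_{k/n}=X_{k+1}-X_k-\tfrac1n\Omega_k-\tfrac1{\sqrt n}g_k(\mu_{k/n})z_k^\top .
\]
Since $|\Omega_k|\le K\sqrt n$ and $z_k$ is centered and independent of $(c_k,e_k)$, Lemma~\ref{lem:step} gives
\[
|\E_k\eta_k|\le \frac Kn,\qquad \eta_k=\tfrac1{\sqrt n}\big(g_k(\mu_k^n)-g_k(\mu_{k/n})\big)z_k^\top+O(n^{-1/2}).
\]
Lemma~\ref{lem:lip}, applied to an optimal coupling of $\mu_k^n$ and $\mu_{k/n}$, then yields $\E_k|\eta_k|^2\le Kd_{k/n}^2+K/n$. By Doob's inequality for the martingale $\sum_{j<k}(\eta_j-\E_j\eta_j)$, and because $d_t$ is nondecreasing,
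\[
\E\max_{k\le nt}|\rho_{k/n}|^2\le K+K\sum_{k<\fl{nt}}\E d_{k/n}^2\le K+Kn\int_0^t\E d_s^2\dd s .
\]
For $s\in[k/n,(k+1)/n)$ we have $|\rho_s-\rho_{k/n}|\le|\Omega_k|/n+|g_k(\mu_{k/n})|\,|z_k|/\sqrt n$. The right side has fourth moment at most $K$, so its maximum over $k\le nT$ has second moment at most $K\sqrt n$. Altogether,
\begin{equation}\label{eq:step1}
\frac1n\,\E\sup_{s\le t}|\rho_s|^2\le\frac K{\sqrt n}+K\int_0^t\E d_s^2\dd s .
\end{equation}

\paragraph{Step 2: the residual and the noise control the distance.}
Fix a realization of the algorithm and of $N^n$. On an auxiliary probability space, take a uniform index $\alpha$ and a triple $(x_0,u,N)\sim\pi$ such that $(x_0^\alpha,u^\alpha,N^{n,\alpha})$ and $(x_0,u,N)$ form an optimal coupling of $\pi^n$ and $\pi$. With the curve $(\mu_s)$ given, the first equation of \eqref{eq:sde} has a drift that is Lipschitz in $x$, so it determines the path $(x_t)$ from $(x_0,u,N)$. On this space, $(x^\alpha_{\fl{nt}},u^\alpha)$ has law $\mu^n_{\fl{nt}}$ and $(x_t,u)$ has law $\mu_t$. Let $\delta_t$ be the $L^2$ distance between these two pairs.

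Subtract \eqref{eq:sde} from column $\alpha$ of \eqref{eq:integral}. Minkowski's inequality and Lemma~\ref{lem:lip} give
\[
\delta_t\le2\,\cW(\pi^n,\pi)+\frac{|\rho_t|}{\sqrt n}+K\int_0^t\delta_s\dd s .
\]
By Gr\"onwall's inequality,
\begin{equation}\label{eq:step2}
d_t\le\sup_{s\le t}\delta_s\le K\,\cW(\pi^n,\pi)+\frac K{\sqrt n}\sup_{s\le t}|\rho_s| .
\end{equation}

\paragraph{Step 3: conclusion.}
Squaring \eqref{eq:step2}, taking expectations and inserting \eqref{eq:step1}, we obtain
\[
\E d_t^2\le K\,\E\,\cW(\pi^n,\pi)^2+\frac K{\sqrt n}+K\int_0^t\E d_s^2\dd s,\qquad t\le T.
\]
Gr\"onwall's inequality and Lemma~\ref{lem:noise} give $\E d_T^2\to0$. Together with Lemma~\ref{lem:limit}, this proves Theorem~\ref{thm:main}.\qed

\subsection{Derivation of Corollary~\ref{cor}}\label{app:cor}

The equation for $P_t$ is \eqref{eq:pde} for smooth, compactly supported $\varphi$. For \eqref{eq:ode}, take $\varphi=x_iu_j\,\chi(x/m,u/m)$, where $\chi$ is smooth, compactly supported and equal to $1$ near the origin. Uniformly in $m$, the gradient of $\varphi$ grows at most linearly and its Hessian is bounded. As $\mu_s\in\cS$ and $\omega_s$ grows at most linearly, we may let $m\to\infty$ by dominated convergence. This gives \eqref{eq:pde} for $\varphi=x_iu_j$, which is the $(i,j)$ entry of \eqref{eq:ode} in integral form. The integrand $\E\,\omega_{\mu_s}(x_s,u)u^\top$ is continuous in $s$ by Lemma~\ref{lem:lip}.\qed

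\section{The correction for the cubic nonlinearity}\label{app:cubic}

We prove the claims of Example~\ref{ex:cubic}. Given $c$, the vectors $\upsilon$ and $\hat\upsilon$ are Gaussian with the same means and variances. The covariance of their two entries is $-r$ for $\upsilon$ and $0$ for $\hat\upsilon$. In Wick's formula, sort the pairings by the number of pairs joining the first entry to the second. After averaging over $c$, this gives
\[
\E\upsilon_1^3\upsilon_2^3=\E\hat\upsilon_1^3\hat\upsilon_2^3-9r\,\E\hat\upsilon_1^2\hat\upsilon_2^2+18r^2\,\E\hat\upsilon_1\hat\upsilon_2-6r^3 .
\]
Since $\E\hat\upsilon_1\hat\upsilon_2=r$ and $\E\hat\upsilon_1^2\hat\upsilon_2^2=1+2r^2+\sum_j\kappa_jQ_{1j}^2Q_{2j}^2$, formula \eqref{eq:gap} follows.

Now let all entries of $Q_0$ equal $0.3$. To realize this overlap, place $\fl{n/4}$ copies of a $4\times4$ Hadamard matrix side by side, pad with zero columns, and rescale the rows to norm $\sqrt n$. Let $U^\top$ consist of the first two rows and $Z$ of the last two, and set $X_0=Q_0U^\top+(I-Q_0Q_0^\top)^{1/2}Z$. The entries are bounded and $\mu_0^n$ converges, so the hypotheses of both Theorem~\ref{thm:main} and \cite[Theorem 4.1]{GDD} hold.

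Suppose the limit $\mu_t$ also satisfied \eqref{eq:pde} with $\hat C_t$ in place of $C_t$. By the cutoff argument of Appendix~\ref{app:cor}, $Q_t$ would satisfy the integral form of \eqref{eq:ode} with both matrices. Subtracting, we would get $\int_0^t\cT(C_s-\hat C_s)Q_s\dd s=0$ for all $t$. The integrand is continuous by \eqref{eq:gap}, so it would vanish at $s=0$. But there its second row is $2(C_0-\hat C_0)_{12}\,(0.3,\,0.3)$. Since $r=0.18$ and $\kappa_j\ge-2$, formula \eqref{eq:gap} gives $(C_0-\hat C_0)_{12}<-1$, a contradiction.\qed

\end{document}
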